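\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\RB}{\mathbb{R}}
\newcommand{\EB}{\mathbb{E}}
\newcommand{\ZB}{\mathbb{Z}}
\newcommand{\risk}{\mathcal{E}}
\newcommand{\wn}{\mathrm{wn}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\PRF}{\mathrm{PRF}}
\newcommand{\Obf}{\mathrm{Obf}}
\newcommand{\bump}{\mathsf{b}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{On the necessity of batch normalisation for training from every initialisation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which learning problems admit a network that gradient descent trains from every initialisation, and show that the answer depends on whether the network may use batch statistics. First, every problem that is efficiently learnable by statistical queries admits such a network, of polynomial size, built with weight normalisation, skip connections and mean-only batch normalisation. The network needs no knowledge of the input distribution. Second, the batch normalisation cannot be replaced. Assuming indistinguishability obfuscation and one-way functions, there is such a problem on which \emph{every} efficient smooth model that processes examples separately has initialisations from which gradient descent stalls for longer than any polynomial. This holds for every per-example loss, even though such models do solve the problem from a well-chosen initialisation. Without cryptographic assumptions we prove a weaker bound, valid for models of any size: their regularity constant must decay almost linearly in the input dimension.
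\end{abstract}

\section{Introduction}

One of the first benefits claimed for batch normalisation was that it makes training less sensitive to initialisation \cite{ioffe}. It also couples the examples in a batch, which is inconvenient, and much effort has gone into removing it. The proposed substitutes either normalise each example or weight separately \cite{ba,salimans}, or rely on carefully scaled initialisations \cite{fixup,brock}. Their success suggests that the coupling is incidental.

MacDonald, Valmadre, Saratchandran and Lucey \cite{macdonald} give a setting in which this suggestion can be tested. Their layers act on whole data matrices, so batch normalisation and its substitutes are treated alike. They judge an architecture by whether the \emph{curvature} and \emph{regularity} of its loss are controlled over all of parameter space, with the aim of convergence from \emph{any} initialisation. This viewpoint raises three questions.
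\begin{enumerate}
\item \emph{Is global regularity the right criterion?} It is sufficient for fast convergence from every initialisation, but it is not evidently necessary.
\item \emph{How much can be learned in this way?} The analysis of \cite{macdonald} concerns linearly independent data, which a linear model already fits. General learning algorithms can be emulated by gradient descent, but the emulations in \cite{abbesandon,abbe} start from a designed point.
\item \emph{Does it matter which normalisation is used?} Comparing one network with and without batch normalisation leaves open that some other network does as well.
\end{enumerate}
We answer these questions as follows.
\begin{enumerate}
\item Under global smoothness, regularity is necessary. Near any bad point with a small gradient there is an initialisation from which exact gradient descent stalls (Proposition \ref{prop:stall}).
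\item With batch normalisation, every efficient statistical query algorithm can be turned into a network whose loss is globally smooth and globally regular, down to the risk of that algorithm. One network serves all data distributions, and hence all datasets of all sizes (Theorem \ref{thm:batch}).
\item Without batch statistics this is impossible, under cryptographic assumptions (Theorem \ref{thm:main}). This is our main result. To our knowledge it is the first superpolynomial separation between batch-normalised networks and \emph{all} smooth architectures that process examples separately.
\end{enumerate}

\section{Background}

Inputs lie in $X=\{\pm1\}^d$ and labels in $\{\pm1\}$. The cost $c(z,y)$ is either the square cost $\frac12(z-y)^2$ or the cross-entropy cost $\log(1+e^{-2yz})$. Both are convex in $z$, with $\partial_zc=\phi(z)-y$, where $\phi(z)=z$ or $\phi(z)=\tanh z$ respectively. Both satisfy
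\begin{equation}\label{eq:cost}
c(0,y)\le\log2,\qquad c(z,y)\ge\tfrac12-yz .
\end{equation}
The \emph{risk} of $F:X\to\RB$ under a distribution $P$ is $\risk_P(F):=\EB_P\,c(F(x),y)$. A \emph{problem} is a sequence $(\mathcal P_n)$ of sets of distributions, with $d\le\poly(n)$. As in \cite{abbe,malach}, the input marginal may vary within $\mathcal P_n$.

\subsection{Smoothness and the P\L-inequality}

A function $L$ is \emph{$\beta$-smooth} if its gradient is $\beta$-Lipschitz. We call it \emph{$\mu$-P\L{} down to level $L^*$} if the Polyak-\L ojasiewicz inequality $\|\nabla L(w)\|^2\ge\mu(L(w)-L^*)$ holds for all $w$. If both properties hold with $\mu\le2\beta$, then gradient descent $w_{t+1}=w_t-\eta\nabla L(w_t)$ with $\eta=1/\beta$ satisfies
\begin{equation}\label{eq:pl}
L(w_t)-L^*\le\Big(1-\frac{\mu}{2\beta}\Big)^t\big(L(w_0)-L^*\big),
\end{equation}
because each step lowers $L$ by at least $\|\nabla L\|^2/2\beta$ \cite{karimi}.

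\subsection{Statistical queries}

A \emph{statistical query (SQ) algorithm} $\mathcal A$ \cite{kearns} makes $q$ adaptive queries. Each names a function $g:X\to[-1,1]$ and asks either for $\EB_P\,g(x)$ (a \emph{label-free} query) or for $\EB_P\,y\,g(x)$ (a \emph{correlational} query). Any query about $(x,y)$ splits into one of each kind. A \emph{valid} answer is a multiple of $\tau/4$ within the tolerance $\tau\le1$ of the truth. At the end, $\mathcal A$ outputs a predictor $Bg$, with $g:X\to[-1,1]$ and $B\ge1$ fixed. We write $\risk^{\mathcal A}_P$ for the largest risk of its output over all valid answers.

We take $\mathcal A$ to be deterministic. It has \emph{size} $S$ if $d,q,1/\tau,B\le S$, its lists of answers are encoded in $S-1$ bits, and a Boolean circuit of size $S$ computes from such a list and $x$ the kind and value of the next function. A problem is \emph{efficiently SQ learnable} if algorithms of size $\poly(n)$ achieve $\risk^{\mathcal A}_P\le1/8$ for all large $n$ and all $P\in\mathcal P_n$.

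\subsection{Obfuscation}

A quantity is \emph{negligible} if it is $n^{-\omega(1)}$. Two sequences of random strings are \emph{indistinguishable} if every polynomial-size circuit family accepts them with probabilities that differ negligibly. Only the second part of our main theorem uses the following assumption.

\begin{assumption}\label{ass:crypto}
The following polynomial-time algorithms exist.
\begin{enumerate}
\item An \textbf{indistinguishability obfuscator} \cite{barak}. This is a randomised map $\Obf$ sending each circuit to a circuit for the same function. If $C_n,C'_n$ have the same polynomial size and compute the same function, then $\Obf(C_n)$ and $\Obf(C'_n)$ are indistinguishable.
\item A \textbf{puncturable pseudorandom function} $\PRF_k:\{1,\dots,2^n\}\to\{\pm1\}^{3n}$. From a key $k$ and an index $j$ one can compute a key $k\{j\}$ that evaluates $\PRF_k$ at every $i\ne j$. For random $k$ and any $j=j(n)$, the pair $(k\{j\},\PRF_k(j))$ is indistinguishable from $k\{j\}$ together with an independent uniform string.
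\end{enumerate}
\end{assumption}

The second item follows from the existence of one-way functions \cite{bonehwaters,sahaiwaters}. The first is constructed from well-studied hardness assumptions in \cite{jls}. Since the distinguishers are non-uniform, the negligible bounds are uniform in the choice of circuits and of $j$.

\section{Related works}

The framework of \cite{macdonald} supplies our question, and we use its smoothed form of weight normalisation, but our proofs do not depend on its results. Other analyses attribute the benefits of batch normalisation to smoothing \cite{santurkar}, to automatic tuning of the learning rate \cite{arora}, or to the prevention of rank collapse \cite{daneshmand}. Each concerns specified architectures, and none excludes obtaining the same benefit without batch statistics.

The closest results are the universality theorems of Abbe and Sandon \cite{abbesandon} and of Abbe, Kamath, Malach, Sandon and Srebro \cite{abbe}. By Theorem 1d of \cite{abbe}, minibatch gradient descent on a polynomial-size network, started from a designed initialisation, emulates any efficient SQ algorithm on every distribution. Those networks use no batch statistics. We show that the initialisation can be traded for batch normalisation, and that in the smooth setting one cannot give up both. Hardness results such as \cite{hubacek,furman} exhibit landscapes on which optimisation is difficult. Here the learning problem is easy, and what fails is the existence of a good landscape for it.

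Our positive result builds on Feldman's characterisation of SQ learning \cite{feldman}. He observed that running an SQ algorithm on the current predictor, in place of the labels, produces a direction of improvement, and deduced that monotone local search succeeds when the input distribution is known. We realise this step by gradients, in a fixed smooth model whose memory may start in any state. To do so we use randomised rounding as in \cite{ilps}, the incoherent vectors of \cite{devore} and the decoder of \cite{gs}.

Our negative result also has several ancestors. Parities hide from statistical queries and from gradients \cite{blum,shalev}, and \cite{malach} makes them learnable by leaking the secret through the input distribution. Losses of several observations are known to elicit some statistics more economically than losses of one \cite{multiobs}. Training on random labels is used empirically to find bad initialisations in \cite{liu}. Hiding an index by obfuscation comes from traitor tracing \cite{bonehzhandry,kmuz}, and the hybrid argument is the punctured programming of \cite{sahaiwaters}. The new ingredient is a bound on the total descent available along a martingale of data distributions (Proposition \ref{prop:budget}).

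\section{Formal framework}

Norms of vectors are Euclidean, norms of matrices are operator norms, and derivatives are taken in the trainable parameters. All proofs are given in full in the appendix.

\begin{definition}
A \textbf{sample-wise model} consists of a predictor $f(w,x)\in\RB$ and a per-example loss $\ell(w,x,y)\ge0$, with $w\in\RB^p$. For $M\ge1$ it is \textbf{$M$-bounded} if $|f|$, $\ell$, $\|\nabla\ell\|$ and $\|\nabla^2\ell\|$ are at most $M$, and $f$ and $\nabla^2\ell$ are $M$-Lipschitz in $w$. Its objective, with weight decay $\lambda\in[0,M]$, is
\[
L_P(w):=\EB_P\,\ell(w,x,y)+\tfrac\lambda2\|w\|^2 .
\]
A sequence of such models is \textbf{efficient} if $p,M\le\poly(n)$, and circuits of size $\poly(n,b)$ compute $f$ and $\ell$ to within $2^{-b}$ at $b$-bit arguments.
\end{definition}

The definition places no restriction on the architecture. It allows skip connections, attention, and weight, layer or group normalisation. The usual choice is $\ell=c(f,y)$, but auxiliary losses and regularisers are allowed too. We put $M_0:=\max\{1,\sup_{x,y}\ell(0,x,y)\}\le M$.

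\begin{definition}
A \textbf{batch network} $f_P(w,x)$ is a feedforward graph with inputs $x$ and the normalised weight vector $\wn(w):=w/\sqrt{1+\|w\|^2}$. Its nodes are fixed affine maps, the activation $\sigma(z):=\max(z,0)^3$, and mean-only batch normalisation layers $v\mapsto v-\EB_Pv$ \cite{salimans}. Its objective is
\[
L_P(w):=\risk_P(f_P(w,\cdot))+\tfrac\lambda2\|w\|^2 .
\]
\end{definition}

A skip connection across a normalisation layer recovers the mean $\EB_Pv$. These layers never see labels. When $P$ is the empirical distribution of a dataset, $L_P$ is the ordinary full-batch training objective.

\begin{definition}
A problem is \textbf{globally trainable} by a sequence of models if there are weight decays $\lambda$, learning rates $\eta\le\poly(n)$ and $T\le\poly(n)$ with the following property. For all large $n$, all $P\in\mathcal P_n$ and \emph{all} $w_0\in\RB^p$, gradient descent on $L_P$ reaches a predictor of risk at most $1/4$ within $T\log(e+\|w_0\|)$ steps.
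\end{definition}

The logarithmic dependence on $\|w_0\|$ is the one that Equation \eqref{eq:pl} provides.

\subsection{Smoothness}

A point with a small gradient need not be a bad initialisation, because negative curvature can amplify a small gradient exponentially fast. Smoothness nevertheless forces a bad initialisation to exist nearby. Call $w$ a \emph{$\gamma$-trap} for $P$ if
\[
\|\nabla L_P(w)\|\le\gamma\qquad\text{and}\qquad\EB_P\,y\,f(w,x)\le\gamma .
\]

\begin{proposition}\label{prop:stall}
Let $w$ be a $\gamma$-trap for an $M$-bounded sample-wise model, with $M\gamma\le1/64$. Let $\eta>0$ and $T\in\mathbb N$ satisfy $2M\eta^2T^2\gamma\le1$. Then there is a gradient descent trajectory $w_0,\dots,w_T$ with learning rate $\eta$, all of whose points lie within distance $1$ of $w$ and have risk greater than $1/4$.
\end{proposition}

The learning rate need not lie below the stability threshold.

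\subsection{Regularity}

It remains to find traps. We use one structural fact about sample-wise models: their objective is \emph{affine} in $P$. If the data distribution changes in a way that has mean zero, then the expected objective does not rise. Each descent step lowers it, however, and it cannot fall below zero.

To make this precise, let $D_0,\dots,D_J$ be random distributions on $X$. For $j\ge1$ let $P_j$ be a random labelled distribution with marginal $D_j$. Let $\bar L_j$ be the objective for inputs from $D_j$ with independent uniformly random labels. Put
\begin{equation}\label{eq:h}
h(w,x):=\Big(f(w,x),\ \tfrac12\nabla\ell(w,x,1)-\tfrac12\nabla\ell(w,x,-1)\Big),
\end{equation}
so that $\|h\|^2\le2M^2$. Take one gradient step on each distribution in turn, with errors $\zeta_j$:
\begin{equation}\label{eq:pretrain}
w^0:=0,\qquad w^j:=w^{j-1}-\frac1{2M}\big(\nabla\bar L_j(w^{j-1})+\zeta_j\big).
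\end{equation}

\begin{proposition}\label{prop:budget}
Suppose that the model is $M$-bounded and that, for $1\le j\le J$,
\begin{enumerate}
\item[(a)] $\EB\,\bar L_j(w^{j-1})\le\EB\,\bar L_{j-1}(w^{j-1})+1/(2J)$;
\item[(b)] $\EB\|\zeta_j\|^2\le2/J$;
\item[(c)] $\EB\,\big\|\EB_{P_j}\,y\,h(w^{j-1},x)\big\|^2\le2M^2/J$.
\end{enumerate}
Then for some $j$, with positive probability, $w=w^{j-1}$ is a $(10M/\sqrt J)$-trap for $P_j$ and satisfies $\|w\|\le5\sqrt J$ and $\lambda\|w\|^2\le20M_0$.
\end{proposition}

Here is a first application. For $s\in\{\pm1\}^n$, let $\chi_s(z):=\prod_{l:s_l=-1}z_l$. A \emph{noisy copy} of $s$ is a string in $\{\pm1\}^n$ with independent coordinates of means $s_l/2$. Fix $r\ge1$, $J=2^r$ and $n=2r$. Given secrets $s_1,\dots,s_J$ and an index $j\ge1$, draw
\begin{equation}\label{eq:plain}
x=(\xi_1,\dots,\xi_J,z),\qquad y=\chi_{s_j}(z).
\end{equation}
The blocks are independent, $\xi_i$ is a noisy copy of $s_i$ for $i\le j$, and the remaining blocks and $z$ are uniform. The dimension is $d=(J+1)n$.

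This family is easy to learn. Block $i$ is biased exactly when $i\le j$, so binary search finds $j$ with $r$ label-free queries of tolerance $1/8$. Another $n$ queries reveal $s_j$.

\begin{theorem}\label{thm:uncond}
Every $M$-bounded sample-wise model, with any number of parameters, has a $(10M/\sqrt J)$-trap for some distribution of the form \eqref{eq:plain}.
\end{theorem}

In particular, let $\ell=c(f,y)$ and $J\ge(80M)^2$. If the objective is $\mu$-P\L{} down to level $1/4$ on this family, then $\mu=O(M^2\log d/d)$ by \eqref{eq:cost}, although $O(\log d)$ queries suffice for learning. No amount of width or depth changes this.

The objective of a batch network is not affine in $P$, and it escapes the obstruction entirely.

\begin{theorem}\label{thm:batch}
Let $\mathcal A$ be an SQ algorithm of size $S$ and let $0<\varepsilon\le1$. There are a batch network and constants $\lambda,\mu,\beta>0$ such that, for \emph{every} distribution $P$, the objective $L_P$ is $\beta$-smooth, has $\beta$-Lipschitz Hessian, and is $\mu$-P\L{} down to level $\risk^{\mathcal A}_P+\varepsilon$. The size of the network, the magnitude of its output, $1/\lambda$, $1/\mu$ and $\beta$ are all at most $\poly(S/\varepsilon)$.
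\end{theorem}

\section{Main theorem}

Theorem \ref{thm:uncond} is only polynomial in $d$, and this is inherent in its method. A martingale of distributions on $\{\pm1\}^d$ starting from the uniform one has total expected relative entropy at most $d\log2$, so it makes only polynomially many detectable moves. We get past this limit by handing the learner a short obfuscated program for the string $(\xi_1,\xi_2,\dots)$. The resulting distributions need not form a martingale, but no efficient model can tell the difference.

For a key $k$, let $s_i$ be the first $n$ signs of $\PRF_k(i)$. For a second key $k'$, split $\PRF_{k'}(i)$ into three blocks $(v_i,v'_i,v''_i)$ of $n$ signs. For $0\le j\le2^n$ define the circuit
\[
C_{k,j,k'}(i):=\begin{cases}s_i\cdot\max(v'_i,v''_i)&\text{if }i\le j,\\ v_i&\text{if }i>j,\end{cases}
\]
with operations taken coordinatewise. If the three blocks were truly random, the first line would be a noisy copy of $s_i$. These circuits, and those in the proof, are padded to one polynomial size, and their obfuscations to one polynomial length.

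Let $D_{k,j}$ be the law of
\[
x=\big(\Obf(C_{k,j,k'}),\,z\big),
\]
where $k'$, the coins of $\Obf$ and the uniform string $z\in\{\pm1\}^n$ are drawn afresh for each example. For $j\ge1$ let $P_{k,j}$ attach the label $y=\chi_{s_j}(z)$. The \emph{hidden index problem} consists of all the $P_{k,j}$.

\begin{theorem}\label{thm:main}
Fix either the square cost or the cross-entropy cost.
\begin{enumerate}
\item Every efficiently SQ learnable problem is globally trainable by batch networks of polynomial size.
\item Under Assumption \ref{ass:crypto}, the hidden index problem is efficiently SQ learnable, but it is \textbf{not} globally trainable by \textbf{any} efficient sample-wise model.

More precisely, fix such a model, any weight decays $\lambda$ and any $\eta,T\le\poly(n)$. For all large $n$ there are $P_{k,j}$ and $w_0$ such that gradient descent has risk greater than $1/4$ throughout its first $T\log(e+\|w_0\|)$ steps. If $\lambda>0$, then $\|w_0\|\le1+\sqrt{20M_0/\lambda}$, whatever $\eta$ and $T$ are.
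\end{enumerate}
\end{theorem}

\begin{proof}[Idea of proof]
For the first part, the weights store a sparse combination of the functions that the SQ algorithm might use. The normalisation layers run the algorithm with the current predictor in place of the labels. Each function met on this run is given a weak linear skip connection. If one of them correlates with the residual, its skip connection provides a gradient. If none does, the run is valid for the true labels, and convexity shows that the predictor is already as good as the algorithm's output.

For the second part, compare $D_{k,j-1}$ with $D_{k,j}$. Many examples distinguish them, since their programs are correlated at index $j$ only in the second case. One example does not, even to an observer who has seen data from all earlier stages, because a noisy copy of an unknown uniform secret is uniform. This gives hypothesis (a) of Proposition \ref{prop:budget}. One noisy copy also says very little about the parity $\chi_{s_j}$, which gives hypothesis (c). There are $2^n$ stages available, so $J$ can be any polynomial, chosen after the model. Proposition \ref{prop:stall} turns the resulting trap into a bad initialisation.
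\end{proof}

When $\lambda>0$, the bounds defining an $M$-bounded model are needed only on the ball of radius $3+\sqrt{20M_0/\lambda}$. Indeed, multiply $f$ and $\ell$ by a smooth cutoff that falls from $1$ to $0$ in the outermost unit shell of this ball. This changes $M$ by a constant factor, and changes neither $M_0$ nor the objective near the stalled trajectory. Unnormalised networks trained with weight decay are therefore covered whenever their derivatives are polynomially bounded on that ball.

\section{Practical implications}

Our results concern the worst case, and we report no experiments. They do bear on three practical matters.

\subsection{Initialisation as a substitute for normalisation}

The sample-wise models in Theorem \ref{thm:main} lack neither expressive power nor the ability to learn. By \cite{abbe}, a piecewise linear network learns the hidden index problem from a designed initialisation. So does a smooth one. Give it a clock $t$, registers $a_1,\dots,a_{2n}$ and the per-example loss
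\[
U(t)+\frac12\sum_{i=1}^{2n}\bump(t-i)\big(a_i-g_i(a_1,\dots,a_{i-1},x)\big)^2,
\]
smoothly cut off at infinity. Here $\bump$ is a bump supported in $(-\frac12,\frac12)$ and equal to $1$ near $0$, and $U\ge0$ has slope $-1$ on $[1,2n]$ and slope $0$ at $2n+1$. The function $g_i$ is the learner's $i$th query, computed from the earlier registers rounded to $\{0,\pm\frac12\}$. It is multiplied by bumps that equal $1$ within $1/8$ of these values and vanish near the rounding boundaries.

Start at $t=1$ and $a=0$, with $\eta=1$ and $\lambda=0$. Step $i$ writes $\EB_Pg_i$ into $a_i$ and advances the clock. After $2n$ steps the predictor can read $s_j$ from the registers. A good initialisation can thus stand in for batch normalisation, as in \cite{fixup}, but no change of sample-wise architecture makes the initialisation unnecessary.

\subsection{Finite datasets and ordinary batch normalisation}

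Both halves of the separation persist on large finite datasets. Theorem \ref{thm:batch} applies directly to empirical distributions. For the hidden index problem, Hoeffding's inequality shows that $O(n)$ examples estimate all $n2^n$ relevant means well enough for the SQ learner. In the other direction, a trap is fixed before the data are drawn. With $N\ge J$ examples, Chebyshev's inequality bounds its empirical gradient by $20M/\sqrt J$ with probability at least $0.99$, and the proof of Proposition \ref{prop:stall} then applies to the empirical objective.

The separation also holds for ordinary batch normalisation $\mathrm{bn}$. If a feature $v\in\{\pm1\}$ has mean $m$, then $v\,\mathrm{bn}(v)=(1-vm)/\sqrt{\epsilon+1-m^2}$, which is strictly decreasing in $vm$. Each example can therefore tell whether $m$ is near $-\frac12$, $0$ or $\frac12$. The queries for the hidden index problem are all label-free, so for this problem the whole learner runs in the forward pass.

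\subsection{Warm starts}

The traps are not pathological points that training would never visit. By Equation \eqref{eq:pretrain}, they are reached by ordinary gradient steps on a drifting input distribution with uninformative labels. In this precise sense every efficient sample-wise model can be made to lose its gradient signal by pre-training. The networks of Theorem \ref{thm:batch} retain theirs after any history.

\section{Discussion}

Several limitations suggest further work. First, the hidden index problem is artificial, and it would be valuable to find a natural separating problem or to weaken Assumption \ref{ass:crypto}. Second, the lower bound uses smoothness, so it does not directly cover ReLU networks. Third, traps are a property of the landscape, but we deduce stalling only for exact gradient descent and for some initialisation. Noise or restarts may escape them. Fourth, without weight decay the norm of our bad initialisation grows polynomially with the time budget. Finally, the network of Theorem \ref{thm:batch} is an existence proof: most of its weights are fixed, and its exponents are very large.

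\section{Conclusion}

We showed that batch normalisation, together with weight normalisation and skip connections, suffices to make every efficient statistical query learner independent of initialisation. Under cryptographic assumptions, no efficient smooth sample-wise architecture has this property. The coupling of examples in a batch is therefore a resource for optimisation in its own right.

\begin{thebibliography}{99}\small
\bibitem{abbe} E.~Abbe, P.~Kamath, E.~Malach, C.~Sandon and N.~Srebro. On the power of differentiable learning versus PAC and SQ learning. In \emph{NeurIPS}, 2021.
\bibitem{abbesandon} E.~Abbe and C.~Sandon. Poly-time universality and limitations of deep learning. arXiv:2001.02992, 2020.
\bibitem{arora} S.~Arora, Z.~Li and K.~Lyu. Theoretical analysis of auto rate-tuning by batch normalization. In \emph{ICLR}, 2019.
\bibitem{ba} J.~L.~Ba, J.~R.~Kiros and G.~E.~Hinton. Layer normalization. arXiv:1607.06450, 2016.
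\bibitem{barak} B.~Barak, O.~Goldreich, R.~Impagliazzo, S.~Rudich, A.~Sahai, S.~Vadhan and K.~Yang. On the (im)possibility of obfuscating programs. \emph{Journal of the ACM}, 59, 2012.
\bibitem{blum} A.~Blum, M.~Furst, J.~Jackson, M.~Kearns, Y.~Mansour and S.~Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In \emph{STOC}, 1994.
\bibitem{bonehwaters} D.~Boneh and B.~Waters. Constrained pseudorandom functions and their applications. In \emph{ASIACRYPT}, 2013.
\bibitem{bonehzhandry} D.~Boneh and M.~Zhandry. Multiparty key exchange, efficient traitor tracing, and more from indistinguishability obfuscation. In \emph{CRYPTO}, 2014.
\bibitem{brock} A.~Brock, S.~De, S.~L.~Smith and K.~Simonyan. High-performance large-scale image recognition without normalization. In \emph{ICML}, 2021.
\bibitem{multiobs} S.~Casalaina-Martin, R.~Frongillo, T.~Morgan and B.~Waggoner. Multi-observation elicitation. In \emph{COLT}, 2017.
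\bibitem{daneshmand} H.~Daneshmand, J.~Kohler, F.~Bach, T.~Hofmann and A.~Lucchi. Batch normalization provably avoids rank collapse for randomly initialised deep networks. In \emph{NeurIPS}, 2020.
\bibitem{devore} R.~A.~DeVore. Deterministic constructions of compressed sensing matrices. \emph{Journal of Complexity}, 23, 2007.
\bibitem{feldman} V.~Feldman. A complete characterization of statistical query learning with applications to evolvability. \emph{Journal of Computer and System Sciences}, 78, 2012.
\bibitem{furman} Z.~Furman, S.~W\"aldchen, Y.~Bei and L.~Hodgkinson. Benign loss landscapes can coexist with worst-case hardness. arXiv:2609.13057, 2026.
\bibitem{gs} V.~Guruswami and M.~Sudan. Improved decoding of Reed--Solomon and algebraic-geometry codes. \emph{IEEE Transactions on Information Theory}, 45, 1999.
\bibitem{hubacek} P.~Hub\'a\v{c}ek and E.~Yogev. Hardness of continuous local search: query complexity and cryptographic lower bounds. In \emph{SODA}, 2017.
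\bibitem{ilps} R.~Impagliazzo, R.~Lei, T.~Pitassi and J.~Sorrell. Reproducibility in learning. In \emph{STOC}, 2022.
\bibitem{ioffe} S.~Ioffe and C.~Szegedy. Batch normalization: accelerating deep network training by reducing internal covariate shift. In \emph{ICML}, 2015.
\bibitem{jls} A.~Jain, H.~Lin and A.~Sahai. Indistinguishability obfuscation from well-founded assumptions. In \emph{STOC}, 2021.
\bibitem{karimi} H.~Karimi, J.~Nutini and M.~Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak-\L ojasiewicz condition. In \emph{ECML PKDD}, 2016.
\bibitem{kearns} M.~Kearns. Efficient noise-tolerant learning from statistical queries. \emph{Journal of the ACM}, 45, 1998.
\bibitem{kmuz} L.~Kowalczyk, T.~Malkin, J.~Ullman and M.~Zhandry. Strong hardness of privacy from weak traitor tracing. In \emph{TCC}, 2016.
\bibitem{liu} S.~Liu, D.~Papailiopoulos and D.~Achlioptas. Bad global minima exist and SGD can reach them. In \emph{NeurIPS}, 2020.
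\bibitem{macdonald} L.~E.~MacDonald, J.~Valmadre, H.~Saratchandran and S.~Lucey. On skip connections and normalisation layers in deep optimisation. In \emph{NeurIPS}, 2023. arXiv:2210.05371.
\bibitem{malach} E.~Malach, P.~Kamath, E.~Abbe and N.~Srebro. Quantifying the benefit of using differentiable learning over tangent kernels. In \emph{ICML}, 2021.
\bibitem{sahaiwaters} A.~Sahai and B.~Waters. How to use indistinguishability obfuscation: deniable encryption, and more. In \emph{STOC}, 2014.
\bibitem{salimans} T.~Salimans and D.~P.~Kingma. Weight normalization: a simple reparameterization to accelerate training of deep neural networks. In \emph{NeurIPS}, 2016.
\bibitem{santurkar} S.~Santurkar, D.~Tsipras, A.~Ilyas and A.~Madry. How does batch normalization help optimization? In \emph{NeurIPS}, 2018.
\bibitem{shalev} S.~Shalev-Shwartz, O.~Shamir and S.~Shammah. Failures of gradient-based deep learning. In \emph{ICML}, 2017.
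\bibitem{fixup} H.~Zhang, Y.~N.~Dauphin and T.~Ma. Fixup initialization: residual learning without normalization. In \emph{ICLR}, 2019.
\end{thebibliography}

\appendix

\section{The batch network}\label{app:network}

We define the network of Theorem \ref{thm:batch}. Let $K$ be the least power of two with $K\ge C_0S/\varepsilon$, where $C_0$ is a sufficiently large absolute constant. Constants in $O(\cdot)$ are absolute and independent of $C_0$. Set
\[
R=K^2,\qquad\kappa=K^{-20},\qquad\delta=K^{-23},\qquad\lambda=K^{-48},\qquad Q=K^{140},\qquad p=Q^2,\qquad\Delta=\tau/4 .
\]

\paragraph{Addresses.} A \emph{list} is a sequence of at most $q$ integers $j_i$ with $|j_i\Delta|\le2$, standing for the answers $j_i\Delta$. An \emph{address} $a\in\{0,1\}^S$ encodes a sign and a list. Let $g_a$ be that sign times the function which $\mathcal A$ produces after that list: its next query, or its output divided by $B$. Put $g_a=0$ for malformed addresses.

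Read $a$ as the coefficients of a polynomial of degree less than $S$ over the field $\mathbb F_Q$. Let $u_a\in\RB^p$ be $Q^{-1/2}$ times the indicator of its graph in $\mathbb F_Q^2$. These are unit vectors, and distinct graphs share fewer than $S$ points, so
\begin{equation}\label{eq:coherence}
0\le\ip{u_a}{u_b}\le K^{-139}\qquad(a\ne b).
\end{equation}

\paragraph{The branch.} Write $\theta=\wn(w)$ and $\alpha_a=\ip{\theta}{u_a}$. Define
\[
\Phi(\alpha):=\frac{\sigma(\alpha-\delta)-\sigma(\alpha-2\delta)}{3\delta},\qquad\psi:=R\sum_a\Phi(\alpha_a)\,g_a .
\]
The function $\Phi$ vanishes on $(-\infty,\delta]$, has $\Phi'>0$ beyond $\delta$, and has $0\le\Phi''\le2$. Also $\Phi'(\alpha)=2\alpha-3\delta$ for $\alpha\ge2\delta$. It follows that for $\alpha\ge0$,
\begin{equation}\label{eq:Phi}
\Phi\le\alpha^2,\qquad\Phi'\le2\alpha,\qquad\Phi\le\alpha\Phi',\qquad(\Phi')^2\le4\Phi,\qquad\alpha\le2\delta+\tfrac12\Phi' .
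\end{equation}
The fourth inequality holds because $4\Phi-(\Phi')^2$ has derivative $\Phi'(4-2\Phi'')\ge0$. The last holds for $\alpha<0$ too.

\paragraph{The simulated answers.} Let $\tilde\phi$ be an odd, $1$-Lipschitz, $C^2$ cubic spline within $1/K$ of $\phi$ on $[-2R,2R]$, with $\poly(K)$ knots and derivatives bounded by $\poly(K)$. To obtain one, interpolate $\phi$ linearly at mesh $1/(4K)$ and convolve with a triangular kernel of that half-width. For a list of length less than $q$, with next query $g$, let its \emph{simulated answer} be
\[
V_{j_1\dots j_i}:=\begin{cases}\EB_P\,g&\text{if the query is label-free},\\ \EB_P\,\tilde\phi(\psi)\,g&\text{if it is correlational}.\end{cases}
\]
The table $V$ depends on $\theta$ and on the input marginal of $P$ only.

\paragraph{The skip connections.} Let $\bump_K:\RB\to[0,1]$ be a $C^2$ cubic spline that equals $1$ on $|u|\le\frac12-\frac2K$ and $0$ on $|u|\ge\frac12-\frac1K$, with $i$th derivative $O(K^i)$ for $i\le3$. Let $\Omega$ be the family of $K^{10}$ offset vectors given by Lemma \ref{lem:offsets} below. An address $a$ with list $(j_1,\dots,j_i)$, of either sign, has the \emph{gate}
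\begin{equation}\label{eq:gate}
m_a:=\sum_{\omega\in\Omega}\ \prod_{l=1}^{i}\bump_K\big(V_{j_1\dots j_{l-1}}/\Delta-\omega_l-j_l\big).
\end{equation}
Malformed addresses have $m_a=0$. The output of the network is
\begin{equation}\label{eq:network}
f_P(w,\cdot)=F:=\sum_a\big(R\,\Phi(\alpha_a)+\kappa\,m_a\alpha_a\big)\,g_a .
\end{equation}
Each summand is a nonlinear branch plus a gated linear skip connection. We write $F=\psi+\Xi$, so that $\Xi$ collects the skip connections. Lemma \ref{lem:implement} shows that this exponentially long sum is computed exactly by a batch network of polynomial size.

\section{Proofs}

\subsection{Sample-wise models}

\begin{proof}[Proof of Proposition \ref{prop:stall}]
We use the Lyapunov--Perron method, solving forwards in time along stable directions and backwards along unstable ones. Let $H=\nabla^2L_P(w)$, $A=\mathrm{Id}-\eta H$ and $\rho=2\eta T\gamma$. The matrix $A$ is symmetric. Let $\Pi_-$ and $\Pi_+$ be its spectral projections for the eigenvalues of modulus at most $1$ and greater than $1$ respectively.

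Given $e_0,\dots,e_T\in\RB^p$ of norm at most $\rho$, put $b_t:=-\eta(\nabla L_P(w+e_t)-He_t)$. The Hessian is $M$-Lipschitz, so $\|b_t\|\le\eta(\gamma+M\rho^2/2)\le2\eta\gamma$. Define
\[
e'_t:=\sum_{0\le i<t}A^{t-1-i}\Pi_-b_i-\sum_{t\le i<T}A^{t-1-i}\Pi_+b_i ,
\]
where negative powers are taken on the range of $\Pi_+$. There are $T$ terms, each of norm at most $2\eta\gamma$, so $\|e'_t\|\le\rho$. Moreover $e'_{t+1}=Ae'_t+b_t$.

By Brouwer's theorem the continuous map $e\mapsto e'$ has a fixed point. It satisfies $e_{t+1}=e_t-\eta\nabla L_P(w+e_t)$, so $w_t:=w+e_t$ is a gradient descent trajectory. The hypotheses give $\rho\le M\rho\le\sqrt{2M\gamma}<0.18$. Hence $\EB_P\,y\,f(w_t,x)\le\gamma+M\rho<1/4$, and \eqref{eq:cost} shows that the risk exceeds $1/4$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:budget}]
Write $G_j=\nabla\bar L_j(w^{j-1})$. Since $\bar L_j$ is $2M$-smooth,
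\[
\bar L_j(w^j)\le\bar L_j(w^{j-1})-\frac{\ip{G_j}{G_j+\zeta_j}}{2M}+\frac{\|G_j+\zeta_j\|^2}{4M}=\bar L_j(w^{j-1})+\frac{\|\zeta_j\|^2-\|G_j\|^2}{4M}.
\]
Taking expectations and using (a) and (b),
\[
\EB\,\bar L_j(w^j)\le\EB\,\bar L_{j-1}(w^{j-1})+\frac1J-\frac{\EB\|G_j\|^2}{4M}.
\]
Now $\bar L_0(0)\le M_0$ and $\bar L_j(w)\ge\frac\lambda2\|w\|^2$. Summing gives $\sum_j\EB\|G_j\|^2\le8M^2$, and $\lambda\,\EB\|w^j\|^2\le4M_0$ for every $j$. By Cauchy--Schwarz,
\[
\EB\|w^j\|^2\le\frac{J}{4M^2}\sum_{i=1}^J\EB\|G_i+\zeta_i\|^2\le\frac{J}{4M^2}\cdot2(8M^2+2)\le5J .
\]

Choose $j$ with $\EB\|G_j\|^2\le8M^2/J$, and put $w=w^{j-1}$. By Markov's inequality and (c), each of the bounds
\[
\|G_j\|^2\le\frac{40M^2}J,\qquad\big\|\EB_{P_j}\,y\,h(w,x)\big\|^2\le\frac{10M^2}J,\qquad\|w\|^2\le25J,\qquad\lambda\|w\|^2\le20M_0
\]
fails with probability at most $1/5$. Thus all four hold with positive probability.

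By \eqref{eq:h}, the two components of $\EB_{P_j}\,y\,h(w,x)$ are $\EB_{P_j}\,y\,f(w,x)$ and $\nabla L_{P_j}(w)-G_j$. Since $\sqrt{40}+\sqrt{10}<10$, the point $w$ is the required trap.
\end{proof}

The next lemma says that one noisy copy of a secret does not expose its parity.

\begin{lemma}\label{lem:parity}
Let $s$ be uniform in $\{\pm1\}^n$ and let $\xi$ be a noisy copy of $s$. Let $z$ be uniform and $o$ be any further random variable, with $z$, $o$ and $(s,\xi)$ independent. Then $\xi$ is uniform, and every bounded function $h$ with values in a Euclidean space satisfies
\[
\EB_s\big\|\EB[\chi_s(z)\,h(\xi,z,o)\mid s]\big\|^2\le(5/8)^n\sup\|h\|^2 .
\]
\end{lemma}

\begin{proof}
Given $s$, the density of $\xi$ relative to the uniform law is $\pi_s(\xi)=\prod_l(1+s_l\xi_l/2)$. Its average over $s$ is $1$, so $\xi$ is uniform. Under the unconditional law of $(\xi,z,o)$, the $2^n$ functions $\pi_s(\xi)\chi_s(z)$ are orthogonal, because distinct parities are. Each has squared norm $(5/4)^n$. The conditional expectation in the statement is the inner product of $h$ with $\pi_s\chi_s$. Apply Bessel's inequality to each coordinate of $h$, sum over the coordinates, and divide by $2^n$.
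\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:uncond}]
Draw $s_1,\dots,s_J$ independently and uniformly. Let $P_j$ be given by \eqref{eq:plain}, let $D_0$ be uniform, and take $\zeta_j=0$. Then $w^{j-1}$ depends only on $s_1,\dots,s_{j-1}$, on which we now condition.

By Lemma \ref{lem:parity}, the average of $D_j$ over $s_j$ is $D_{j-1}$. The objective is affine in the distribution, so (a) holds. Applying the lemma with $o=(\xi_i)_{i\ne j}$ bounds the left side of (c) by $2M^2(5/8)^{2r}\le2M^2/J$. Proposition \ref{prop:budget} now applies.
\end{proof}

\subsection{Batch networks}

We use the notation of Appendix \ref{app:network}. Here $D$ denotes differentiation in $\theta$, and $\|\cdot\|_\infty$ is the supremum over $X$.

Given a table $V$ and offsets $\omega\in\{0,\frac1K,\dots,\frac{K-1}K\}^q$, define the \emph{run} of $\omega$ by letting $j_l$ be the nearest integer to $V_{j_1\dots j_{l-1}}/\Delta-\omega_l$. The run stops after $q$ steps, or as soon as $|j_l\Delta|>2$. It is \emph{$\epsilon$-stable} if every number that it rounds is at distance at least $\epsilon$ from $\ZB+\frac12$.

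\begin{lemma}\label{lem:offsets}
There is a family $\Omega$ of $K^{10}$ offset vectors such that, for every $P$ and every $\|\theta\|\le1$, some $\omega\in\Omega$ has a $(2/K)$-stable run. Every list on that run has $m_a\ge1$ for both signs.
\end{lemma}

Its proof uses the first part of the following lemma, which does not involve $\Omega$. Let $I:=\{a:\alpha_a>\delta\}$ be the set of \emph{active} addresses.

\begin{lemma}\label{lem:bounds}
For $\|\theta\|\le1$ and $v\in\RB^p$:
\begin{enumerate}
\item $|I|\le2K^{46}$, the Gram matrix of $(u_a)_{a\in I}$ has norm at most $2$, $\|\psi\|_\infty\le2R$ and $\|D\psi[v]\|_\infty\le4R\|v\|$.
\item $\sum_am_a\le K^{11}$ and $\sum_a|Dm_a[v]|\le K^{14}\|D\psi[v]\|_\infty$. Consequently $\|\Xi\|_\infty\le K^{-9}$ and $\|D\Xi[v]\|_\infty=O(K^{-4})\|v\|$.
\item $L_P$ has $\poly(K)$-Lipschitz gradient and Hessian, uniformly in $P$.
\end{enumerate}
\end{lemma}

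\begin{proof}
(1) By \eqref{eq:coherence}, the Gram matrix of any set $I'$ of at most $2K^{46}+1$ addresses has norm at most $2$. Hence $\sum_{a\in I'}\ip{v}{u_a}^2\le2\|v\|^2$. Taking $v=\theta$ shows that there cannot be $2K^{46}+1=2\delta^{-2}+1$ active addresses, so we may take $I'=I$. The bounds on $\psi$ and $D\psi$ follow from \eqref{eq:Phi} and Cauchy--Schwarz.

(2) Fix $\omega$ and a length. At most one list of that length has all its bump arguments in $(-\frac12,\frac12)$. For every other list, the product in \eqref{eq:gate} vanishes in a neighbourhood of $\theta$. So locally there are at most $2(q+1)K^{10}\le K^{11}$ nonzero products, each in $[0,1]$. Each has at most $q$ factors. Since $\tilde\phi$ is $1$-Lipschitz, each factor has derivative $O(K/\Delta)\|D\psi[v]\|_\infty$. As $q,1/\tau\le K/C_0$, the bound on $\sum_a|Dm_a[v]|$ follows. The bounds on $\Xi=\kappa\sum_am_a\alpha_ag_a$ then follow from the product rule.

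(3) Locally, $F$ is a sum of $\poly(K)$ terms. Each is formed by a bounded number of compositions from expectations, splines with derivatives $\poly(K)$, and products whose factors are bounded by $1$. Its first three derivatives, the third taken in the Lipschitz sense, are therefore $\poly(K)$ on the unit ball. The first three derivatives of $\wn$ are $O(1)$, and those of $c$ are $O(R)$ on the range of $F$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:offsets}]
Since $|\tilde\phi(\psi(x))|\le2R$, this number is the mean of a random element of $\{\pm2R\}$. Every table $V$ therefore lies in the convex hull of $2^{d+1}$ fixed tables, indexed by $X\times\{\pm2R\}$, with entries in $[-2R,2R]$.

Sample $K^9$ of these according to the convex weights. By Hoeffding's inequality, a given entry of their average differs from that of $V$ by more than $K^{-2}$ with probability at most $2e^{-K/8}$. There are at most $2^S$ entries. So $V$ is entrywise within $K^{-2}\le\Delta/K$ of one of at most $2^{(d+1)K^9}$ fixed tables $V'$.

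Fix $V'$ and draw $\omega$ uniformly. The offset $\omega_l$ is independent of $j_1,\dots,j_{l-1}$, and at most $6$ of its $K$ values bring the rounded number closer than $3/K$ to $\ZB+\frac12$. The run is therefore $(3/K)$-stable with probability at least $1-6q/K\ge\frac12$.

Now draw $K^{10}$ offset vectors independently. Since $(d+1)K^9<K^{10}$, with positive probability every $V'$ has a $(3/K)$-stable run among them. Let $\Omega$ be such a draw. Replacing $V'$ by $V$ moves each rounded number by at most $1/K$, so the run is unchanged and remains $(2/K)$-stable. All the bumps along it equal $1$.
\end{proof}

\begin{lemma}\label{lem:implement}
A batch network of size $\poly(K)$, independent of $P$, computes \eqref{eq:network} exactly.
\end{lemma}

\begin{proof}
\emph{Basic operations.} We have $z^3=\sigma(z)-\sigma(-z)$, and shifts of $z^3$ span the cubic polynomials. Networks can therefore compute squares, products and $C^2$ cubic splines exactly. On exact bits $1-uv$ is the NAND gate, so they also simulate Boolean circuits.

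Let $u$ range over an interval of polynomial length. Spline steps whose transitions lie within $1/K$ of the half-integers give the exact unary code of the nearest integer to $u$, whenever the \emph{certificate} $\sum_j\bump_K(u-j)$ is nonzero. The same holds with any larger polynomial in place of $K$. We always multiply quantities derived from such bits by their certificates, so inexact bits never affect the output.

\emph{Listing the active addresses.} Suppose that we know exactly a vector $\tilde\theta$ with $\|\tilde\theta-\theta\|\le\delta/2$. Call a coordinate \emph{heavy} if its entry in $\tilde\theta$ has modulus at least $\delta/(4\sqrt Q)$. As $\|\tilde\theta\|\le2$, there are at most $64Q/\delta^2$ heavy coordinates.

An active address has $\ip{\tilde\theta}{u_a}>\delta/2$, and the coordinates that are not heavy contribute at most $\delta/4$ to this. By Cauchy--Schwarz, the graph of $a$ contains more than $Q\delta^2/64$ heavy coordinates.

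Given $N'$ points of $\mathbb F_Q^2$, the Guruswami--Sudan algorithm \cite{gs} lists, in time $\poly(N',Q)$, all polynomials of degree at most $S$ passing through more than $\sqrt{SN'}$ of them. Since $Q\ge2^{18}S\delta^{-6}$, we have $Q\delta^2/64\ge\sqrt{64SQ/\delta^2}$. So a Boolean circuit of size $\poly(K)$ lists, without repetition, a superset of $I$. From the bits of each listed $a$ the network computes $u_a$, $\alpha_a$ and $g_a(x)$, and hence $\psi(x)$.

\emph{Obtaining $\tilde\theta$.} For $i=0,\dots,p$, round every coordinate of $Q\theta/\delta-i/(p+1)$ to the nearest integer. This determines a vector within $\delta/2$ of $\theta$. Let $t_i\in[0,1]$ be the product of the $p$ certificates, formed with $\bump_{4(p+1)}$. The certificate of a given coordinate is less than $1$ for at most one $i$, so some $t_i$ equals $1$. The weights $t_i\prod_{i'<i}(1-t_{i'})$ therefore sum to $1$. Combining the $p+1$ computations with these weights gives $\psi(x)$ for every $\theta$.

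\emph{The skip connections.} For each $\omega\in\Omega$ we carry out its run. From the bits of the current list, compute the next query at $x$, multiply by $\tilde\phi(\psi(x))$ if it is correlational, and take the mean using one normalisation layer. Round to obtain $j_l$, using the certificate restricted to $|j\Delta|\le2$. The running product of certificates is the product in \eqref{eq:gate} for the current list, and the products for all other lists vanish. Multiply it by $\kappa\alpha_ag_a(x)$ for both signs, and sum over the steps and over $\omega$ to obtain $\Xi(x)$.
\end{proof}

The heart of the construction is that all its approximate critical points are good.

\begin{lemma}\label{lem:critical}
If $\|\nabla L_P(w)\|\le\lambda$, then $L_P(w)\le\risk^{\mathcal A}_P+\varepsilon$.
\end{lemma}

\begin{proof}
Let $r:=\phi(F(x))-y$ be the residual, and write $\ip rg:=\EB_P\,r\,g(x)$. Let $G$ be the gradient of $\risk_P(F)$ in $\theta$, so that $\ip Gv=\ip r{DF[v]}$. By Lemma \ref{lem:bounds}, $|r|=O(K^2)$ and $\|G\|=O(K^4)$.

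\emph{Step 1: the gradient is nearly radial.} Put $\rho=1+\|w\|^2$. The derivative of $\wn$ is $\rho^{-1/2}(\mathrm{Id}-\theta\theta^T)$, so
\[
Z:=\sqrt\rho\,\nabla L_P(w)=G+\nu\theta,\qquad\text{where }\nu:=\lambda\rho-\ip G\theta .
\]
Using $1-\|\theta\|^2=1/\rho$, we get $\ip Z\theta=\lambda\rho-\nu/\rho$. Since $\|Z\|\le\lambda\sqrt\rho$,
\[
0\le\lambda\rho(\rho-\sqrt\rho)\le\nu\le\lambda\rho+O(K^4).
\]
Hence $\lambda\rho^2=O(K^4)$, and so $\lambda\rho=O(K^{-22})$. In summary,
\begin{equation}\label{eq:kkt}
\nu\ge0,\qquad\|G+\nu\theta\|=O(K^{-22}),\qquad\nu=-\ip G\theta+O(K^{-22}),\qquad\lambda\|w\|^2=O(K^{-22}).
\end{equation}

\emph{Step 2: the multiplier $\nu$ is at most $3K$.} For $a\in I$ put $\vartheta_a:=\Phi(\alpha_a)/\Phi'(\alpha_a)$. By \eqref{eq:Phi}, $\frac14\Phi'(\alpha_a)\le\vartheta_a\le\alpha_a$. Let $v:=\sum_{a\in I}\vartheta_au_a$, so that $\|v\|\le2$ by Lemma \ref{lem:bounds}.

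By \eqref{eq:coherence}, $\ip v{u_a}=\vartheta_a+O(K^{-93})$ for $a\in I$. Thus $\|D\psi[v]-\psi\|_\infty=O(K^{-45})$, and the bounds on $\Xi$ give $\ip Gv=\ip rF+O(K^{-2})$. Comparing with \eqref{eq:kkt},
\begin{equation}\label{eq:euler}
\ip rF+\nu\sum_{a\in I}\vartheta_a\alpha_a=O(K^{-2}).
\end{equation}
In particular $\ip rF\le O(K^{-2})$.

Convexity and \eqref{eq:cost} give $0\le\risk_P(F)\le\log2+\ip rF$. Together with \eqref{eq:euler}, this yields $\risk_P(F)\le1$ and $\nu\sum_{a\in I}\vartheta_a\alpha_a\le1$. It follows that $\EB_P|r|\le2$: for the square cost $\EB_Pr^2=2\risk_P(F)$, and for the cross-entropy cost $|r|\le2$ always. By \eqref{eq:kkt} again,
\[
\nu\le2R\sum_{a\in I}\Phi'(\alpha_a)\alpha_a+O(K^{-4})\le8R\sum_{a\in I}\vartheta_a\alpha_a+1 .
\]
Multiplying by $\nu$ gives $\nu^2\le8K^2+\nu$, so $\nu\le3K$.

\emph{Step 3: a function with an open gate is nearly uncorrelated with the residual.} Let $m_b\ge1$, and suppose that $\ip r{g_b}\le-4/K$. Write $\Phi'_b=\Phi'(\alpha_b)$. By \eqref{eq:coherence} and Lemma \ref{lem:bounds},
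\[
\|D\psi[u_b]-R\Phi'_b\,g_b\|_\infty=O(K^{-91}),\qquad\|D\Xi[u_b]-\kappa m_b\,g_b\|_\infty\le K^{-6}R\Phi'_b+O(K^{-91}).
\]
Since $\EB_P|r|\le2$, it follows that
\[
\ip G{u_b}\le-\frac4K\big(R\Phi'_b+\kappa\big)+2K^{-4}\Phi'_b+O(K^{-91})\le-3K\Phi'_b-3K^{-21}.
\]
On the other hand, \eqref{eq:kkt}, Step 2 and the last inequality in \eqref{eq:Phi} give
\[
\ip G{u_b}\ge-\nu\alpha_b-O(K^{-22})\ge-\tfrac32K\Phi'_b-O(K^{-22}).
\]
These bounds are incompatible for large $K$. The address of opposite sign has the same gate, so
\begin{equation}\label{eq:open}
m_b\ge1\quad\Longrightarrow\quad|\ip r{g_b}|<4/K .
\end{equation}

\emph{Step 4: the simulated run is valid.} Take the stable run from Lemma \ref{lem:offsets}, and suppose inductively that its answers so far are valid. If the next query $g$ is label-free, its simulated answer is exact. If it is correlational, then by \eqref{eq:open} the simulated answer differs from $\EB_P\,y\,g$ by at most
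\[
|\ip rg|+\|\tilde\phi(\psi)-\phi(F)\|_\infty\le6/K\le\tau/2 .
\]
The offset and the rounding add at most $\frac32\Delta=\frac38\tau$. So the next answer is valid. In particular it lies in $[-2,2]$, and the run continues.

The run thus ends at an address $a$ with $m_a\ge1$ and $\risk_P(Bg_a)\le\risk^{\mathcal A}_P$. By convexity, \eqref{eq:euler} and \eqref{eq:open},
\[
\risk_P(F)\le\risk_P(Bg_a)+\ip rF-B\ip r{g_a}\le\risk^{\mathcal A}_P+O(K^{-2})+4B/K .
\]
The weight decay term is $O(K^{-22})$ by \eqref{eq:kkt}, and $K\ge C_0B/\varepsilon$. This proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:batch}]
Lemmas \ref{lem:bounds} and \ref{lem:implement} give the bounds on size, output and smoothness. The P\L-inequality is trivial where $L_P(w)\le\risk^{\mathcal A}_P+\varepsilon$.

Elsewhere $\|\nabla L_P(w)\|>K^{-48}$, by Lemma \ref{lem:critical}. The risk term and its gradient are $O(K^4)$, so
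\[
\lambda\|w\|\le\|\nabla L_P(w)\|+O(K^4)=O(K^{52})\|\nabla L_P(w)\|.
\]
Therefore $L_P(w)=O(K^4)+\frac\lambda2\|w\|^2\le K^{153}\|\nabla L_P(w)\|^2$, and we may take $\mu=K^{-153}$.
\end{proof}

\subsection{The main theorem}

Fix polynomials $J$ and $N$ in $n$, an index $1\le j\le J$, and a random key $k$. The \emph{real experiment} outputs $(\mathcal H,s_j,x,x',x^\circ)$. Here the history $\mathcal H$ consists of $N$ examples from each of $D_{k,1},\dots,D_{k,j-1}$, the examples $x,x'$ come from $D_{k,j}$, and $x^\circ$ comes from $D_{k,j-1}$. All examples are independent given $k$.

For $\xi\in\{\pm1\}^n$, let $C^*[k\{j\},k'\{j\},\xi]$ be the circuit that outputs $\xi$ at $i=j$, and otherwise evaluates $C_{k,j,k'}(i)$ using the punctured keys. Let $\mathrm{Sim}(\xi)$ consist of an obfuscation of this circuit, for a fresh $k'$, together with a fresh uniform $z$.

The \emph{ideal experiment} outputs $(\tilde{\mathcal H},s,\mathrm{Sim}(\xi),\mathrm{Sim}(\xi'),\mathrm{Sim}(\xi^\circ))$. Here $\tilde{\mathcal H}$ is generated like $\mathcal H$, but with $k\{j\}$ in place of $k$ in every circuit. The strings $s$ and $\xi^\circ$ are fresh and uniform, and $\xi,\xi'$ are independent noisy copies of $s$.

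\begin{lemma}\label{lem:hybrid}
Under Assumption \ref{ass:crypto}, the two experiments are indistinguishable, uniformly in $j$.
\end{lemma}

\begin{proof}
We pass from the real experiment to the ideal one in three stages.

First we change the circuits without changing their functions. A circuit in $\mathcal H$ has index less than $j$, so its output never depends on $\PRF_k(j)$, and we may replace $k$ by $k\{j\}$ in it. The circuits $C_{k,j,k'}$ and $C_{k,j-1,k'}$ agree away from $i=j$. So the circuit in each of $x,x',x^\circ$ may be replaced by $C^*$, with its true value at $j$ hard-wired. There are polynomially many replacements, each inside one obfuscation with fresh coins. Each is undetectable by the security of $\Obf$, as one sees by fixing all other randomness.

Each of the three keys $k'$ used in $x,x',x^\circ$ now enters only through $k'\{j\}$ and $\PRF_{k'}(j)$. By puncturing security we may replace the three values $\PRF_{k'}(j)$ by independent uniform strings. The hard-wired values become two independent noisy copies of $s_j$ and one uniform string.

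Finally, $k$ enters only through $k\{j\}$ and $s_j$. By puncturing security we may replace $s_j$ by a fresh uniform $s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Part 1.} Apply Theorem \ref{thm:batch} with $\varepsilon=1/16$, and take $\eta=1/\beta$. Every $L_P$ with $P\in\mathcal P_n$ is $\mu$-P\L{} down to level $3/16$. Also $L_P(w_0)\le\poly(n)(1+\|w_0\|^2)$. By \eqref{eq:pl}, the objective, and hence the risk, is at most $1/4$ after $\poly(n)\log(e+\|w_0\|)$ steps.

\emph{Part 2: learnability.} Consider the label-free query that runs the program in $x$ on index $i$ and returns the $l$th sign. It is computed by a universal circuit of polynomial size. Obfuscation preserves functions, and $\PRF_{k'}(i)$ is indistinguishable from a uniform string. So for large $n$ and \emph{all} $k,j,i,l$, the mean of this query is within $1/32$ of $s_{i,l}/2$ if $i\le j$, and within $1/32$ of $0$ otherwise.

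With tolerance $1/8$, a valid answer has modulus greater than $1/4$ exactly when $i\le j$, and then has the sign of $s_{i,l}$. Hence $n$ queries find $j$ by binary search, and $n$ more find $s_j$. Output $B\chi_{s_j}$, with $B=1$ for the square cost and $B=2$ for the cross-entropy cost. The risk is $0$ or $\log(1+e^{-4})<1/8$.

\emph{Part 2: existence of traps.} Fix an efficient sample-wise model, weight decays $\lambda$, and any polynomial $J$. Take $n$ large, so that in particular $J\le2^n$. Draw $k$ at random and put $D_j=D_{k,j}$ and $P_j=P_{k,j}$.

Run \eqref{eq:pretrain}, estimating each gradient from $N=\lceil M^2J\rceil$ fresh examples of $D_j$, with the loss averaged over both labels. The sampling error has mean square at most $1/J$. Gradients can be computed by finite differences, and $\|w^j\|\le j$. Polynomially many bits of precision therefore suffice to keep the total error within hypothesis (b). In particular $w=w^{j-1}$ is computed from $\mathcal H$ by a circuit of polynomial size.

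Let $\bar\ell(w,x)$ be the average of $\ell(w,x,\pm1)$. Apply the following two statistics to the output of either experiment, writing $s$ for its second entry and $z,z'$ for the last blocks of $x,x'$:
\[
Y_1:=\bar\ell(w,x)-\bar\ell(w,x^\circ),\qquad Y_2:=\chi_s(z)\,\chi_s(z')\,\ip{h(w,x)}{h(w,x')}.
\]
Both are polynomially bounded, and polynomial-size circuits compute them to within $2^{-n}$. After rescaling, each is the acceptance probability of a distinguisher. By Lemma \ref{lem:hybrid}, their expectations in the two experiments differ negligibly, uniformly in $j\le J$.

In the real experiment, $x,x',x^\circ$ are independent given $(k,\mathcal H)$. Hence
\[
\EB Y_1=\EB\,\bar L_j(w)-\EB\,\bar L_{j-1}(w),\qquad\EB Y_2=\EB\,\big\|\EB_{P_j}\,y\,h(w,x)\big\|^2 .
\]
In the ideal experiment, condition on $(k\{j\},\tilde{\mathcal H})$. This fixes $w$ and leaves $s$ uniform. By Lemma \ref{lem:parity}, $\xi$ and $\xi^\circ$ have the same law, so $\EB Y_1=0$. Given $s$ as well, the first two examples are independent and identically distributed. The same lemma, with $o$ the remaining coins of $\mathrm{Sim}$, gives $\EB Y_2\le2M^2(5/8)^n$.

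Both real expectations are therefore negligible. Since $J$ is a polynomial, hypotheses (a) and (c) hold for large $n$. Proposition \ref{prop:budget} provides $k$, $j$ and a $\gamma$-trap $w$ for $P_{k,j}$, with
\[
\gamma=10M/\sqrt J,\qquad\|w\|\le5\sqrt J,\qquad\lambda\|w\|^2\le20M_0 .
\]

\emph{Part 2: stalling.} Given $\eta,T\le\poly(n)$, put $T':=\lceil T\log(e+1+5\sqrt J)\rceil$. As $T'$ grows only logarithmically in $J$, we can choose the polynomial $J$ so that $M\gamma\le1/64$ and $2M\eta^2T'^2\gamma\le1$.

Proposition \ref{prop:stall} gives a trajectory $w_0,\dots,w_{T'}$ with risk greater than $1/4$ throughout, and with $\|w_0-w\|\le1$. Then $T'\ge T\log(e+\|w_0\|)$. If $\lambda>0$, then also $\|w_0\|\le1+\sqrt{20M_0/\lambda}$.
\end{proof}

\end{document}
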